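# The Minimax Regret of the Value of Information in Multi-State, Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** The value-of-information criterion credits a policy with its expected reward and charges it $\tau$ per nat of mutual information between states and actions. We determine how quickly this criterion can be optimized from bandit feedback. We assume $S$ states, drawn independently from a fixed distribution, $A\ge2$ arms, and independent rewards in $[0,1]$. For every $\tau\in(0,1]$, the minimax regret over $T$ rounds, measured in the criterion itself, is
$$\min\Big\{T,\ \sqrt{SAT},\ \frac{SA}{\tau}+\sqrt{AT},\ \sqrt{e^{1/\tau}ST}+(e^{1/\tau}A)^{1/3}T^{2/3}\Big\}$$
up to a factor $O(\log^3(2SAT))$. At a fixed price $\tau$, learning therefore begins after about $S+A$ rounds, although there are $SA$ unknown rewards. The leading term at long horizons is that of a single-state bandit. The upper bounds are attained in polynomial time. We also show that these savings can disappear when actions control the next state.

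---

## 1. Introduction

An agent that responds differently to every state has a great deal to learn. Stratonovich's value of information [2] limits this responsiveness by putting a price on the mutual information between states and actions. The best policy is then a Gibbs tilt of one action prior, which all states share.

Sledge and Príncipe proposed this criterion for exploration in reinforcement learning [1,3]. They attributed its empirical success to a grouping of states that makes the policy search easier. Their regret analysis [1] covers one state, and they left the multi-state case for future work. With one state, the mutual information vanishes and the prior must be supplied. With several, the prior is part of the solution. It depends on the unknown rewards and couples all of the states.

In this paper, we ask whether the criterion really makes a multi-state problem easier to learn, and by how much. We fix the price $\tau\le1$ and measure regret in the criterion itself, in the worst case over problems. This differs from [1], where the price is annealed and regret counts rewards only. We assume that states are drawn independently of the agent's actions.

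Under these assumptions we find the minimax regret, up to logarithmic factors, for all values of the four parameters. The benchmark is $\sqrt{SAT}$, the rate without an information charge. Three features stand out.

First, the number of rounds needed before learning can begin is about $\min\{SA,\ e^{1/\tau}(S+A)\}$. The agent can thus approach the optimum while leaving almost all state-arm pairs untried.

Second, the number of states eventually drops out of the leading term, which becomes $\sqrt{AT}$.

Third, there can be an intermediate period in which regret grows as $T^{2/3}$, followed by a plateau. An arm is worth more in states where its reward is known, so trying even a good arm in a new state has a fixed cost.

Section 2 reviews earlier work. Section 3 defines the problem and gives two algorithms. Section 4 states and discusses the main theorem, and section 5 concludes. The proofs are in appendix A. We report no simulations.

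## 2. Literature Review

When rewards are known, optimizing the criterion is a rate-distortion problem, solved by the Blahut–Arimoto iteration [4]. The same problem underlies rational inattention in economics [5]. Leibfried and Grau-Moya [6] and Sledge and Príncipe [3] developed reinforcement-learning methods that adapt the action prior. We know of no earlier minimax regret analysis for a learned prior. Arumugam and Van Roy [7] limit a different quantity, the information between the unknown environment and a learning target.

The closest regret bounds concern a fixed, known prior. Zhao et al. [8] proved that optimism gives regret logarithmic in $T$, because estimation errors enter only through their squares. Wang et al. [9] studied greedy Gibbs sampling in that setting. We use the second-order observation of [8]. A worst-case logarithmic bound cannot survive when the prior is learned, since the problem then contains the ordinary bandit. Azizi et al. [10] studied the discovery of a small set of arms that is optimal across many tasks. We do not assume that such a set exists.

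Several other ingredients are borrowed. Importance-weighted exponential updates with uniform mixing come from Exp3 [11] and are also used in [1]. Solving a convex problem through a game between online learners follows [12]. Approximating a mixture by $m$ components, at a logarithmic loss of order $1/m$, follows Li and Barron [13]. Interleaving copies of a learner to absorb delays follows [14]. Costly observations are a familiar cause of $T^{2/3}$ rates in partial monitoring [15].

## 3. Methodology

### 3.1. Value of Information

In round $t$, the agent selects a policy $\pi_t(a|s)$ using its past observations and internal randomness. A state $s_t$ is drawn independently from a distribution $\mu$, and an arm $a_t$ is drawn from $\pi_t(\cdot|s_t)$. The agent observes both, along with a reward $Y_t\in[0,1]$. This reward is drawn independently from a fixed distribution with mean $r(s_t,a_t)$. The agent knows $S,A,T,\tau$, but neither $\mu$ nor the reward distributions.

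Write $\mathbb E_s$ for an average under $\mu$, and let $\nu(a)=\mathbb E_s\pi(a|s)$ be the arm marginal of $\pi$. The criterion is
$$F(\pi)=\underbrace{\mathbb E_s\sum_a\pi(a|s)\,r(s,a)}_{\text{expected reward}}-\tau\,\underbrace{\mathbb E_s\sum_a\pi(a|s)\log\frac{\pi(a|s)}{\nu(a)}}_{\text{mutual information }I(\pi)}.\tag{1}$$
With $F^*=\max_\pi F(\pi)$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t\le T}\big(F^*-F(\pi_t)\big).$$
Each summand lies in $[0,1+\tau\log A]$.

Put $\kappa=e^{1/\tau}$ and $x_s(a)=e^{r(s,a)/\tau}\in[1,\kappa]$. For a prior $p$ on arms, let
$$G(p)=\tau\,\mathbb E_s\log\langle p,x_s\rangle,$$
and let $F(\pi,p)$ denote (1) with $p$ in place of $\nu$. Non-negativity of the Kullback–Leibler divergence gives
$$F(\pi,p)\le F(\pi)\le G(\nu),\qquad F^*=\max_pG(p).\tag{2}$$
We write $p^*$ for a maximizing prior and $L=\log(2SAT)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

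### 3.2. Value-of-Information Policies

The first algorithm is optimistic within each state, but removes that optimism before updating the prior.

Suppose that $(s,a)$ has been pulled $n$ times before round $t$, with average reward $\hat r$. Define, for this pair,
$$\bar r_t=\min\{1,\hat r+\sqrt{L/n}\},\qquad\omega_t=\min\{1,2\sqrt{L/n}\},\qquad b_t=\min\{\omega_t,\omega_t^2/\tau\},$$
with $\bar r_t=\omega_t=1$ if $n=0$.

> **Algorithm 1: Exploration with a Learned Prior**
>
> Set $\gamma=\min\{\tau/32,\sqrt{AL/T}\}$ and $\eta=\gamma/(3A)$. Let $q_1$ be uniform. For $t=1,\dots,T$:
>
> 1. Set $p_t=(1-\gamma)q_t+\gamma/A$ and play $\pi_t(a|s)\propto p_t(a)e^{\bar r_t(s,a)/\tau}$.
> 2. Set $z_t=\tau+Y_t-\bar r_t(s_t,a_t)+b_t(s_t,a_t)$.
> 3. Set $\hat g_t(a)=z_t\mathbf 1\{a_t=a\}/p_t(a)$ and $q_{t+1}\propto q_te^{\eta\hat g_t}$.

The term $\tau$ in $z_t$ moves the prior toward the arms actually played. The term $Y_t-\bar r_t$ cancels the optimism to first order, and $b_t$ covers the remainder.

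The second algorithm selects a few arms and then calls algorithm 1 on them. It relies on the identity
$$1+\log v=\min_{w>0}\,(wv-\log w).\tag{3}$$
This turns the maximization of $G$ into a game between the prior and one weight per state. The game is linear in $x_s$, so individual entries of $x_s$ never need to be known accurately.

A *probe* of $(s,a)$ consists of $k$ pulls of arm $a$ in state $s$. From their rewards it returns
$$X=\sum_{j=0}^k\frac{Y_1\cdots Y_j}{j!\,\tau^j}\in[1,\kappa],$$
a nearly unbiased estimate of $x_s(a)$. The agent cannot choose states, so probes wait in a first-in, first-out queue at each state.

> **Algorithm 2: Exploration with Arm Selection**
>
> Set $N=\lceil\sqrt{\kappa ST}+(\kappa A)^{1/3}T^{2/3}\rceil$, $\gamma=\sqrt{\kappa A/N}$, $\eta=\gamma/(\kappa A)$, $k=\lceil8L\rceil$, $D=\lceil3L\rceil+1$, and $m=\lceil\sqrt{\kappa T/S}\rceil$. Let $p_1$ be uniform. For frames $i=1,\dots,N$:
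>
> 1. Pull arm 1 for one round and record the state, $s_i$. If this is its $j$th recording, assign the frame to the *register* $(s_i,\ j\bmod D)$.
> 2. Draw $a_i\sim p_i$ and a uniform arm $a_i'$. Add to the queue of $s_i$ a job that probes both arms. Call its eventual results $X_i$ and $X_i'$.
> 3. If the register is new, set $w_i=1$ and $\hat g_i=0$. Otherwise, let $1/w_i$ be the average of the results $X$ from the register's earlier frames, let $l$ be the latest of those frames, and set $\hat g_i(a)=Aw_iX_l'\mathbf 1\{a=a_l'\}$. If a needed result is not ready, abort and pull arm 1 from then on.
> 4. Set $p_{i+1}\propto p_ie^{\eta\hat g_i}$.
> 5. For $8k$ rounds, make the next pull waiting at the current state, or pull arm 1 if there is none.
>
> Finally, draw $m$ arms independently from $\bar p=N^{-1}\sum_ip_i$ and run algorithm 1 on them. Stop whenever round $T$ is reached.

## 4. Regret Results

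### 4.1. The Minimax Regret

**Theorem 1.** Consider the model of section 3.1, with $S,T\ge1$, $A\ge2$, and $0<\tau\le1$. Let
$$\Psi=\min\Big\{T,\ \sqrt{SAT},\ \frac{SA}{\tau}+\sqrt{AT},\ \Psi_0\Big\},\qquad\Psi_0=\sqrt{\kappa ST}+(\kappa A)^{1/3}T^{2/3}.$$
There is a polynomial-time algorithm with $\mathrm{Reg}\lesssim L^3\Psi$ on every problem. For every algorithm, there is a problem with uniform $\mu$ on which $\mathrm{Reg}\gtrsim\Psi/L^3$.

### 4.2. Discussions

**Phases of Learning.** For a constant price and $A<S<A^2$, the theorem gives five phases, up to logarithmic factors.

| Horizon $T$ | Regret | Dominant cost |
|---|---|---|
| up to $S$ | $T$ | most states are new |
| $S$ to $S^3/A^2$ | $\sqrt{ST}$ | learning about $\sqrt{T/S}$ arms in every state |
| $S^3/A^2$ to $S^{3/2}A$ | $A^{1/3}T^{2/3}$ | deciding which arms to keep |
| $S^{3/2}A$ to $S^2A$ | $SA$ | learning the whole reward table |
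| beyond $S^2A$ | $\sqrt{AT}$ | learning the prior |

The lower bounds for the three middle phases use noiseless rewards.

**Effect of the Price.** The number $\kappa=e^{1/\tau}$ acts as an effective number of arms per state. Arm selection can improve the rate only when $\kappa<A$. If $\tau\le\sqrt{SA/T}$ and $\kappa\ge A$, the usual rate $\min\{T,\sqrt{SAT}\}$ returns.

**The Constrained Criterion.** Let $V(R)$ be the best expected reward subject to $I(\pi)\le R$. Then $V(R)\le F^*+\tau R$ for every $R$. Hence the agent's expected average reward is at least $V(\bar R)-\mathrm{Reg}/T$, where $\bar R$ is the expected average information that it spends.

## 5. Conclusions

We have determined the worst-case cost of learning the value-of-information criterion with independently drawn states and $\tau\le1$, up to logarithmic factors. In this setting, the criterion does simplify the search: at a fixed price, the costs due to states and arms add instead of multiplying.

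Some restriction on the dynamics is necessary. Proposition A.6 gives Markov decision processes, with information charged stage by stage, in which neither saving occurs. It remains open which controlled dynamics preserve them. The exact logarithmic factors and the range $\tau>1$ also remain open.

## Appendix A

We use two standard facts from [11]. First, suppose that $q_1$ is uniform, $q_{t+1}\propto q_te^{\eta\hat g_t}$, and $\eta\hat g_t\le1$. Then, for every prior $p$ and every $n$,
$$\sum_{t\le n}\langle p-q_t,\hat g_t\rangle\le\frac{\log A}{\eta}+\eta\sum_{t\le n}\langle q_t,\hat g_t^2\rangle.\tag{4}$$
Second, every algorithm for $n\ge2$ Bernoulli arms has worst-case reward regret $\gtrsim\min\{T,\sqrt{nT}\}$.

We begin with the upper bounds.

**Proposition A.1.** Algorithm 1 has $\mathrm{Reg}\lesssim\sqrt{ATL}+SAL^2/\tau$.

**Proof:** Let $e_t=\bar r_t-r$. Let $\zeta$ be the first round in which $0\le e_t\le\omega_t$ fails for some pair. By Hoeffding's inequality, $\mathbb P(\zeta\le T)\le2SATe^{-2L}\le1/T$. The event $\{t<\zeta\}$ is determined before round $t$.

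Put
$$Z_t(s)=\sum_ap_t(a)e^{\bar r_t(s,a)/\tau},\qquad u_t(s,a)=\frac{\pi_t(a|s)}{p_t(a)},\qquad\bar z_t=\tau-e_t+b_t.$$
The conditional mean of $\hat g_t(a)$ is $g_t(a)=\mathbb E_s[u_t(s,a)\bar z_t(s,a)]$. For $t<\zeta$,
$$\bar z_t\ge\tau\max\{3/4,\ e^{-e_t/\tau}\}.\tag{5}$$
Indeed, if $\omega_t\ge\tau$, then $\bar z_t\ge\tau$. Otherwise $\bar z_t\ge\tau(1-y+y^2)$, with $y=e_t/\tau\ge0$.

We have $x_s/Z_t=u_te^{-e_t/\tau}$. Thus (2), (5), and $\log v\le v-1$ give
$$F^*\le\tau\mathbb E_s\log Z_t+\langle p^*,g_t\rangle-\tau.$$
Writing $\mathbb E_{\pi_t}$ for an average over the state and the arm,
$$F(\pi_t)\ge F(\pi_t,p_t)=\tau\mathbb E_s\log Z_t-\mathbb E_{\pi_t}e_t=\tau\mathbb E_s\log Z_t+\langle p_t,g_t\rangle-\tau-\mathbb E_{\pi_t}b_t.$$
This last display holds in all rounds and shows that each costs at most 2.

Let $\sum'$ run over $t\le T$ with $t<\zeta$, and define
$$M=\max_a\mathbb E\sum\nolimits'g_t(a),\qquad P=\mathbb E\sum\nolimits'\langle p_t,g_t\rangle,\qquad B=\mathbb E\sum_{t\le T}b_t(s_t,a_t).$$
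Then $\mathrm{Reg}\le M-P+B+2$ and $P\le\tau T+B$. Summing $\omega_t^2/\tau$ over the pulls of each pair gives $B\lesssim SAL^2/\tau$.

Since $|z_t|\le3$, inequality (4) applies. Using $q_t\le2p_t$ and (5), the conditional mean of $\langle q_t,\hat g_t^2\rangle$ is at most
$$18\sum_a\mathbb E_su_t(s,a)\le\frac{24}{\tau}\sum_ag_t(a).$$
Also $(1-\gamma)\langle q_t,g_t\rangle\le\langle p_t,g_t\rangle$, because $g_t\ge0$. Therefore
$$(1-8\gamma/\tau)M\le3AL/\gamma+P/(1-\gamma).$$
As $\gamma\le\tau/32$, this gives $M\le6AL/\gamma+(1+18\gamma/\tau)P$. Hence $M-P\le6AL/\gamma+18\gamma T+B$, and the choice of $\gamma$ finishes the proof. ∎

**Proposition A.2.** If $\kappa\le A$ and $\Psi_0\le T$, then algorithm 2 has $\mathrm{Reg}\lesssim L^3\Psi_0$.

**Proof:** The assumptions give $1/\tau\le L$, $S\le T$, and $\kappa A\le N\le T$. In particular, $\gamma\le1$.

*Queues.* Suppose that the $j$th job at $s$ is unfinished when the $(j+D)$th is issued, in frame $i'$. Let job $j_0\le j$, issued in frame $i_0$, be the last of the first $j$ jobs to find the queue empty. Let $V_i$ count the visits to $s$ in step 5 of frame $i$.

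In frames $i_0,\dots,i'-1$, the state is recorded $j+D-j_0$ times, while $\sum V_i<2k(j-j_0+1)$. So
$$\sum_{i=i_0}^{i'-1}\Big(\mathbf 1\{s_i=s\}-\frac{V_i}{2k}\Big)>D-1.$$
Over a fixed interval the summands are independent, and the exponential of each has mean at most $\exp(\mu(s)(e-1)-2\mu(s))\le1$. A union bound shows that the algorithm aborts with probability at most $SN^2e^{1-D}\le1/T$.

At an additive cost of $O(1)$, we may therefore analyze the frames as if each job's results were drawn when it is issued and were always ready.

*Probe bias.* Let $\tilde x_s(a)$ be the mean result of a probe. Then
$$0\le x_s(a)-\tilde x_s(a)\le\sum_{j>k}L^j/j!\le1/T.$$
With $g(p)=\mathbb E_s\log\langle p,\tilde x_s\rangle$, it follows that $\tau g\le G\le\tau g+1/T$.

*The prior.* Condition on all recorded states. The pair $(a_l',X_l')$ used in frame $i$ has not been used before, so it is independent of $(p_i,w_i)$. Given these, $\hat g_i$ has mean $w_i\tilde x_{s_i}$, except in the at most $SD$ frames with a new register. The conditional mean of $X_i$ is $\langle p_i,\tilde x_{s_i}\rangle$. Since $0\le\eta\hat g_i\le\gamma$, inequality (4) gives
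$$\mathbb E\sum_iw_i\langle p^*,\tilde x_{s_i}\rangle\le\kappa SD+\frac{\kappa AL}{\gamma}+(1+\gamma)\,\mathbb E\sum_iw_iX_i.$$
Put $\ell_i(w)=wX_i-\log w$. By (3) and $w_i\le1$,
$$N(1+g(p^*))\le\kappa SD+\frac{\kappa AL}{\gamma}+(1+\gamma)\,\mathbb E\sum_i\ell_i(w_i).\tag{6}$$

*The weights.* Number the frames of one register by $j=1,2,\dots$. Let $v_j$ be the average of its first $j$ results $X$. The point $1/v_j$ minimizes the sum of the first $j$ losses, so induction gives $\sum_j\ell_j(1/v_j)\le\min_w\sum_j\ell_j(w)$. For $j\ge2$, convexity gives
$$\ell_j(1/v_{j-1})-\ell_j(1/v_j)\le\frac{(X_j-v_{j-1})^2}{jv_jv_{j-1}}\le\frac{\kappa X_j}{jv_j}+\frac1{j-1}\le\kappa\log\frac{jv_j}{(j-1)v_{j-1}}+\frac1{j-1}.$$
The first frame costs at most $\kappa$, and the displayed terms sum to $O(\kappa L)$. Adding over registers, we obtain, simultaneously for all priors $q$,
$$\sum_i\ell_i(w_i)\le\sum_iW_i(q)+O(\kappa SL^2),\qquad W_i(q)=\ell_i\big(1/\langle q,\tilde x_{s_i}\rangle\big)\in[0,\kappa].\tag{7}$$

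*Averaging.* Let $\bar W_i(q)$ be the mean of $W_i(q)$ given the earlier frames only. Then
$$\sum_i\bar W_i(q)=N\,\mathbb E_s\Big[\frac{\langle\bar p,\tilde x_s\rangle}{\langle q,\tilde x_s\rangle}+\log\langle q,\tilde x_s\rangle\Big].$$
From $e^y\le1+y+y^2$ on $[0,1]$, each fixed $q$ satisfies
$$\mathbb E\exp\Big(\frac\gamma\kappa\sum_i\big(W_i(q)-(1+\gamma)\bar W_i(q)\big)\Big)\le1.$$
Let $\mathcal Q$ contain the priors whose entries are multiples of $1/\lceil\kappa AN\rceil$. Since $\log|\mathcal Q|\le2AL$,
$$\mathbb E\max_{q\in\mathcal Q}\sum_i\big(W_i(q)-(1+\gamma)\bar W_i(q)\big)\le2\kappa AL/\gamma.$$
Some $q\in\mathcal Q$ has $|\langle q-\bar p,\tilde x_s\rangle|\le1/N$ for all $s$. For this $q$, we have $\sum_i\bar W_i(q)\le N(1+g(\bar p))+2$. Together with (6) and (7), this yields
$$1+g(p^*)\le(1+\gamma)^2\big(1+\mathbb Eg(\bar p)\big)+O\Big(\frac{\kappa SL^2}{N}+\frac{\kappa AL}{\gamma N}\Big).$$
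Because $\tau(1+g)\le2$, we conclude that
$$F^*-\mathbb EG(\bar p)\lesssim L\sqrt{\kappa A/N}+L^2\kappa S/N\lesssim L^2\Psi_0/T.\tag{8}$$

*Selecting arms.* Let $\hat p$ be the empirical distribution of the $m$ selected arms. Given $\bar p$, the ratio $u=\langle\hat p,x_s\rangle/\langle\bar p,x_s\rangle$ has mean one and variance at most $\kappa/m$. It is at least $1/\kappa$. Treating $u\ge1/2$ and $u<1/2$ separately shows that $\tau(u-1-\log u)\le4(u-1)^2$. Hence $\mathbb EG(\hat p)\ge\mathbb EG(\bar p)-4\kappa/m$. By (2), the optimum on the selected arms is at least $G(\hat p)$.

*Total.* The frames cost at most $(8k+1)N(1+\log A)\lesssim L^2\Psi_0$. By (8), restricting the arms costs $O(L^2\Psi_0+\kappa T/m)$. By proposition A.1, the final stage costs a further $O(\sqrt{ATL}+SmL^3)$. Each of these is $O(L^3\Psi_0)$. ∎

We turn to the lower bounds. The first three use elementary constructions.

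**Proposition A.3.** For every algorithm, the worst-case regret with uniform $\mu$ satisfies:

(i) $\mathrm{Reg}\gtrsim\min\{T,\sqrt{AT}\}$;

(ii) $\mathrm{Reg}\gtrsim\min\{T,S\}$;

(iii) $\mathrm{Reg}\gtrsim\min\{T,\sqrt{SAT},SA/(\tau L)\}$, if $\tau\le1/(32\log A)$.

**Proof:** We use throughout that $F(\pi)$ is at most the expected reward.

(i) If rewards do not depend on the state, then $F^*$ is the best mean reward. The ordinary bandit bound applies.

(ii) In each state, let a fair coin select one of the first two arms to pay 1. All other arms pay 0. The uniform prior on these two arms gives
$$F^*\ge\tfrac12+\tau\log\cosh\tfrac1{2\tau}\ge\tfrac12+\log\cosh\tfrac12>0.62.$$
Averaged over the coins, the reward in round $t$ is at most $\frac12+\frac{t-1}{2S}$. This is at most $0.55$ while $t-1\le S/10$.

(iii) Take $\Delta\in[8\tau\log A,1/4]$. In each state, independently, give one uniformly chosen arm Bernoulli rewards of mean $\frac12+\Delta$. Give the others mean $\frac12$. Then $F^*\ge\frac12+\frac78\Delta$.

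Fix a state and compare with the problem in which it has no better arm. Each pull of the affected pair contributes at most $4\Delta^2$ to the divergence. By Pinsker's and Jensen's inequalities, the average probability that $\pi_t$ gives the better arm is at most
$$1/A+\sqrt{2\Delta^2(t-1)/(SA)}.$$
This is at most $3/4$ while $t-1\le SA/(32\Delta^2)$. So $\mathrm{Reg}\gtrsim\Delta\min\{T,SA/\Delta^2\}$. Choose the admissible $\Delta$ nearest to $\sqrt{SA/T}$. ∎

The next result is the main lower bound. Its proof shows that a good policy must spread its mass over many good arms, each of which has been tried in many states.

**Proposition A.4.** There is a universal constant $C$ with the following property. Let $2\le K\le\kappa$ and $0<\epsilon\le1$. Suppose that $A\ge CK/\epsilon$ and $S\ge CK\log(A)/\epsilon^2$. Then every algorithm has, on some problem with uniform $\mu$ and deterministic rewards,
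$$\mathrm{Reg}\gtrsim\tau\min\{\epsilon T,\ U(\epsilon)\},\qquad U(\epsilon)=\frac{KS}{\epsilon}+\frac{KA}{\epsilon^2}.$$

**Proof:** Put $\delta=10^{-6}$ and $m=K/(\delta\epsilon)$. Regret is non-decreasing in time, and $U(\epsilon)\ge C$. By shortening the horizon, we may thus assume that $\epsilon T\le cU(\epsilon)$ for a small universal $c$, with $C$ chosen afterward. It suffices to prove $\mathrm{Reg}\gtrsim\tau\epsilon T$.

*The random problem.* Call each arm good, independently, with probability $m/A$. Given these labels, draw the entries $x_s(a)\in\{1,K\}$ independently. The probability of $K$ is $(1+\epsilon)/(2K)$ for a good arm and $1/(2K)$ otherwise. The reward is $r(s,a)=\tau\log x_s(a)\in[0,1]$. All expectations below include this randomness.

An entry of a good arm has mean $\theta\in[1,2]$. An entry of a bad arm has mean at most $\theta-\epsilon/4$. Every entry has variance at most $K$.

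Let $\bar g(p)$ be the mean of $\log\langle p,x_s\rangle$ given the labels, and let $\bar x(a)$ be the corresponding mean of $x_s(a)$. For large $C$,
$$\mathbb E\sup_p\big(G(p)/\tau-\bar g(p)\big)\le\delta\epsilon,\qquad\mathbb E\max_a\big(\mathbb E_sx_s(a)-\bar x(a)\big)\le\delta\epsilon.\tag{9}$$
To see this, note that the logarithm is 1-Lipschitz on $[1,\infty)$. Symmetrization and contraction [16] bound each left side by $2\mathbb E\max_aS^{-1}\sum_s\sigma_sx_s(a)$, where the $\sigma_s$ are independent random signs. Bernstein's inequality bounds this by $O(\sqrt{K\log(A)/S}+K\log(A)/S)$.

*The optimum.* By Chebyshev's inequality, at least $m/2$ arms are good with probability at least $1-4/m$. In that case, take $p$ uniform on the good arms. The ratio $u=\langle p,x_s\rangle/\theta\ge1/2$ has mean one and variance at most $2K/m$. Also $\log u\ge(u-1)-(u-1)^2$. Since $F^*\ge0$ always,
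$$\mathbb EF^*/\tau\ge\log\theta-4K/m=\log\theta-4\delta\epsilon.$$
Define $d_t=\log\theta-\mathbb EF(\pi_t)/\tau$. Round $t$ then has expected regret at least $\tau(d_t-4\delta\epsilon)$.

*The cost of untried pairs.* Call a pair *fresh* if it has not been pulled. Call an arm *covered* if it has been pulled in at least $S/2$ distinct states. Let $\nu_t$ be the marginal of $\pi_t$. Let $\phi_t$ be the probability of a fresh pull in round $t$. Let $\lambda_t$ and $\beta_t$ be the expected masses that $\nu_t$ gives to uncovered arms and to bad arms. We claim that
$$d_t\ge\frac{\phi_t}{100}+\frac{\lambda_t}{192}+\frac{\epsilon\beta_t}{8}-\delta\epsilon.\tag{10}$$

Let $\mathcal H$ be the history before round $t$, including $\pi_t$, and define
$$y_s(a)=\exp\Big(\mathbb E[\log x_s(a)\mid\mathcal H]+\tfrac1{100}\mathbf 1\{(s,a)\text{ is fresh}\}\Big).$$
For a pair already pulled, $y_s(a)=x_s(a)$. For a fresh pair, the conditional probability $\rho$ of the value $K$ lies in $[1/(2K),1/K]$. Convexity on $[0,1/2]$ gives $K^\rho\le1+2\rho(\sqrt K-1)$, and so
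$$1+(K-1)\rho-K^\rho\ge\rho(\sqrt K-1)^2\ge1/24.$$
As $K^\rho\le2$, fresh pairs satisfy $y_s(a)\le\mathbb E[x_s(a)|\mathcal H]-1/48$.

Apply (2) to the reward table $\tau\log y$ and take expectations:
$$\frac{\mathbb EF(\pi_t)}{\tau}+\frac{\phi_t}{100}\le\mathbb E\,\mathbb E_s\log\langle\nu_t,y_s\rangle\le\log\theta+\frac{\mathbb E\,\mathbb E_s\langle\nu_t,y_s\rangle-\theta}{\theta}.$$
An uncovered arm is fresh in more than half of the states. With (9), this gives
$$\mathbb E\,\mathbb E_s\langle\nu_t,y_s\rangle\le\theta-\epsilon\beta_t/4+\delta\epsilon-\lambda_t/96,$$
which proves (10).

*The cost of using few arms.* Let $n=\lceil4K/\epsilon\rceil$. Jensen's inequality gives $\bar g\le\log\theta$. We claim that, if $p$ has mass at least $1/2$ on some $n$ arms, then
$$\bar g(p)\le\log\theta-\epsilon/10240.\tag{11}$$
Making every arm good only increases $\bar g(p)$. Having done so, let $J$ count the entries equal to $K$ among those $n$ arms, and let $\alpha\ge1/2$ be their mass. Conditioning on $J$ and using symmetry and Jensen's inequality,
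$$\bar g(p)\le\log\theta+\mathbb E\log u,\qquad u=1+\frac{\alpha(K-1)(J-\mathbb EJ)}{n\theta}.$$
The binomial variable $J$ has variance $\sigma^2\ge n/(4K)\ge1$ and fourth central moment at most $4\sigma^4$. Hölder's inequality gives $\mathbb E|J-\mathbb EJ|\ge\sigma/2$. Thus $\mathbb E|u-1|\ge\sqrt{K/n}/32$. Since $u$ is positive with mean one, Pinsker's inequality gives
$$-\mathbb E\log u\ge\tfrac12(\mathbb E|u-1|)^2\ge K/(2048n).$$
This proves (11), because $n\le5K/\epsilon$.

Now let $\mathcal K$ be the set of good arms covered by the end of round $T$. There are two cases.

*Case 1: $\mathbb E|\mathcal K|\le n/2$.* If $\beta_t+\lambda_t\ge1/8$, then (10) gives $d_t\ge\epsilon/1536-\delta\epsilon$. Otherwise, Markov's inequality shows that $|\mathcal K|\le n$ and $\nu_t(\mathcal K)\ge1/2$ hold together with probability at least $1/4$. Then (2), (9), and (11) give $d_t\ge\epsilon/40960-\delta\epsilon$. In either event, round $t$ has expected regret at least $10^{-5}\tau\epsilon$.

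*Case 2: $\mathbb E|\mathcal K|>n/2$.* Covering these arms requires
$$\sum_t\phi_t\ge\tfrac S2\,\mathbb E|\mathcal K|\ge KS/\epsilon.$$
Finding them is also costly. Let $n_0=\lceil\delta^2K/\epsilon^2\rceil\le S/2$. Let $E_a$ be the event that arm $a$ is pulled in at least $n_0$ distinct states. Then
$$2\delta m\le\frac n2<\mathbb E|\mathcal K|\le\frac mA\sum_a\mathbb P(E_a\mid a\text{ is good}).$$
Given the label of $a$, its entries in order of discovery are independent and identically distributed. The event $E_a$ depends only on the first $n_0-1$ of them and on randomness independent of that label. The divergence between a good and a bad entry is at most $\epsilon^2/K$. By Pinsker's inequality,
$$\mathbb P(E_a)\ge\mathbb P(E_a\mid a\text{ is good})-\delta.$$
It follows that $\sum_a\mathbb P(E_a)\ge\delta A$, and hence that $\sum_t\phi_t\ge\delta^3KA/\epsilon^2$.

The two estimates give $\sum_t\phi_t\ge\delta^3U(\epsilon)/2$. By (10), the regret is at least
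$$\tau\big(\delta^3U(\epsilon)/200-5\delta\epsilon T\big)\ge\tau\epsilon T$$
when $c$ is small enough.

In both cases the bound holds on average over reward tables, and so it holds for some table. ∎

**Proposition A.5.** Theorem 1 holds.

**Proof:** *Upper bound.* We choose the algorithm according to the first term that attains the minimum in $\Psi$.

For $T$, always pull one arm. For $SA/\tau+\sqrt{AT}$, use proposition A.1. If only $\Psi_0$ attains the minimum, then $\Psi_0<T$ and $\kappa<A$, so proposition A.2 applies.

For $\sqrt{SAT}$, proposition A.1 suffices unless $\tau<\sqrt{SA/T}$. In that case, pull an arm maximizing $\bar r_t(s,\cdot)$. The reward regret is at most $1+\mathbb E\sum_t\omega_t(s_t,a_t)\lesssim\sqrt{SATL}$. The information charge is at most $\tau T\log A\le L\sqrt{SAT}$.

*Lower bound.* If $\tau\le1/(32\log A)$, parts (i) and (iii) of proposition A.3 give $\mathrm{Reg}\gtrsim\Psi/L$. Otherwise $1/\tau\le32L$, and
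$$\Psi\le\min\{T,\sqrt{AT}\}+32L\Phi,\qquad\Phi=\min\{T,SA,\Psi_0\}.$$
By part (i), it is enough to prove $\mathrm{Reg}\gtrsim\Phi/L^2$.

Put $S'=S/(CL)$ and $A'=A/C$. If $S'<2$, then $\Phi\lesssim L\min\{T,A\}$ and part (i) applies. If $A'<2$, then $\Phi\lesssim\min\{T,S\}$ and part (ii) applies.

In the remaining case, take
$$K=\min\{\kappa,S',A'\}\ge2,\qquad\epsilon_0=\max\{K/A',\sqrt{K/S'}\}\le1.$$
Proposition A.4 applies to every $\epsilon\in[\epsilon_0,1]$, and $U(\epsilon_0)\gtrsim SA/L$. If $K<\kappa$, then $\epsilon_0=1$, and we obtain $\mathrm{Reg}\gtrsim\tau\min\{T,SA/L\}$.

If $K=\kappa$, put $\epsilon_1=\max\{\sqrt{\kappa S/T},(\kappa A/T)^{1/3}\}$. Then $U(\epsilon_1)\ge\epsilon_1T\ge\Psi_0/2$. Choose the point $\epsilon$ of $[\epsilon_0,1]$ nearest to $\epsilon_1$. Since $U$ is decreasing, $\min\{\epsilon T,U(\epsilon)\}$ is

- at least $\min\{\Psi_0/2,U(\epsilon_0)\}$ if $\epsilon_1<\epsilon_0$;
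- at least $\Psi_0/2$ if $\epsilon_0\le\epsilon_1\le1$;
- equal to $T$ if $\epsilon_1>1$.

In every case $\mathrm{Reg}\gtrsim\tau\Phi/L\gtrsim\Phi/L^2$. ∎

Finally, we show why the theorem does not extend to arbitrary controlled dynamics.

**Proposition A.6.** Consider episodes of $H$ stages, with criterion $\mathbb E[\text{total reward}]-\tau\sum_hI(s_h;a_h)$. Let $A\ge2$ and $S=1+A+\dots+A^{H-1}$. For every $\tau>0$, every algorithm has regret $\gtrsim\min\{T,\sqrt{SAT}\}$ over $T$ episodes of some Markov decision process with $S$ states, $A$ actions, and total reward in $[0,1]$.

**Proof:** Let the states form a deterministic $A$-ary tree, with a Bernoulli reward after the last action. A deterministic policy has zero mutual information at every stage. The optimum is therefore the largest of the $A^H\ge SA/2$ mean rewards. The criterion never exceeds the expected reward, so the ordinary bandit lower bound applies with $A^H$ arms. ∎

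## References

1. Sledge, I.J.; Príncipe, J.C. An analysis of the value of information when exploring stochastic, discrete multi-armed bandits. *Entropy* **2018**, *20*, 155.
2. Stratonovich, R.L. On value of information. *Izvestiya of USSR Academy of Sciences, Technical Cybernetics* **1965**, *5*, 3–12.
3. Sledge, I.J.; Príncipe, J.C. Adapting the exploration rate for value-of-information-based reinforcement learning. arXiv:2212.11083, 2022.
4. Blahut, R.E. Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory* **1972**, *18*, 460–473.
5. Matějka, F.; McKay, A. Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review* **2015**, *105*, 272–298.
6. Leibfried, F.; Grau-Moya, J. Mutual-information regularization in Markov decision processes and actor-critic learning. arXiv:1909.05950, 2019.
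7. Arumugam, D.; Van Roy, B. Deciding what to learn: A rate-distortion approach. arXiv:2101.06197, 2021.
8. Zhao, H.; Ye, C.; Xiong, W.; Gu, Q.; Zhang, T. Logarithmic regret for online KL-regularized reinforcement learning. *Proceedings of ICML*, 2025; arXiv:2502.07460.
9. Wang, Z.; Hong, H.; Wang, H. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
10. Azizi, M.J.; Duong, T.; Abbasi-Yadkori, Y.; György, A.; Vernade, C.; Ghavamzadeh, M. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.
11. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* **2002**, *32*, 48–77.
12. Abernethy, J.; Wang, J.-K. On Frank–Wolfe and equilibrium computation. *Advances in Neural Information Processing Systems*, 2017.
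13. Li, J.Q.; Barron, A.R. Mixture density estimation. *Advances in Neural Information Processing Systems*, 1999.
14. Weinberger, M.J.; Ordentlich, E. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* **2002**, *48*, 1959–1976.
15. Bartók, G.; Foster, D.P.; Pál, D.; Rakhlin, A.; Szepesvári, C. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research* **2014**, *39*, 967–997.
16. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press, 2013.
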